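# How Many Ishikawa Steps Does Tikhonov Regularization Need?

Claude

*Autonomous unpublished manuscript*

We determine, up to a logarithmic factor, the best worst-case rate of the Tikhonov-regularized Mann–Ishikawa iteration for $L$-Lipschitzian pseudocontractive mappings, $L>1$, in real Hilbert spaces. The iteration starts at the origin, and its parameters are arbitrary numbers in $[0,1]$ chosen independently of the mapping. If at most $M$ of its $N$ steps are Ishikawa steps, then the optimal bound on the smallest residual is $(N(M+\log N))^{-1/2}$, within a factor $O(\log N)$. The obstruction is nonlinear: for affine mappings, parameters depending on $N$ give the rate $O(1/N)$ without any Ishikawa step. Without Ishikawa steps and with parameters independent of $N$, the order $N^{-1/2}$ cannot be improved, even for affine mappings of the plane. We apply these results to split feasibility and fixed point problems.

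*Keywords:* Convergence rate, Ishikawa iteration, lower bound, pseudocontractive mapping, split feasibility problem, Tikhonov regularization.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Given a Lipschitzian pseudocontractive mapping $T:H_1\to H_1$ and a nonexpansive mapping $S:H_2\to H_2$, the split feasibility and fixed point problem (SFFPP) asks for a point of

$$\Gamma:=\{x\in C\cap Fix(T): Ax\in Q\cap Fix(S)\}. \tag{1}$$

It extends the split feasibility problem of Censor and Elfving [5]. Building on the regularization method of Xu [21], Reich and Taiwo [16] proposed the scheme

$$\begin{cases}u_n=P_C\big(x_n-\gamma_n(A^*(I-SP_Q)Ax_n+\tau_nx_n)\big),\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nT((1-\beta_n)u_n+\beta_nTu_n).\end{cases} \tag{2}$$

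They proved weak convergence for summable $\{\tau_n\}$ and suitable $\alpha_n,\beta_n,\gamma_n$. They left for future work the rate of convergence and its dependence on the regularization parameters.

Scheme (2) contains two stabilizing devices: the Tikhonov term, and the step of Ishikawa [9], which costs a second evaluation of $T$. Some device is needed, since the Mann iteration may diverge [7]. To see how the two interact, take $C=H_1$, $Q=H_2$ and $S=I$, and start at the origin. After relabeling, the sequence $\{u_n\}$ then has the form

$$x_0=0,\qquad x_{n+1}=\theta_n\big[(1-\alpha_n)x_n+\alpha_nT((1-\beta_n)x_n+\beta_nTx_n)\big], \tag{3}$$

where $1-\theta_n$ measures the regularization. We call step $n$ an *Ishikawa step* if $\beta_n>0$. Without such steps, (3) is the one-step Tikhonov iteration

$$x_{n+1}=x_n-\gamma_n(Fx_n+\tau_nx_n),\qquad F:=I-T, \tag{4}$$

with $\gamma_n=\theta_n\alpha_n$ and $\gamma_n\tau_n=1-\theta_n$.

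Iteration (4) goes back to Bakushinskii and Polyak [2] and to Bruck [3]. It is now also called anchored gradient descent; see [6] for the connection. For saddle operators, Ryu, Yuan and Yin [17] obtained the residual bound $O(N^{-s})$ for each $s<1/2$, and Surina et al. [19] reached $O(N^{-1/2})$. Cai and Zheng [4] proved the latter rate for monotone inclusions.

Faster rates are known in other settings. For nonexpansive $T$, iteration (4) attains $O(1/N)$ [12]. For monotone Lipschitzian $F$, the same rate is attained by combining regularization with an extragradient step [11] in every iteration (Yoon and Ryu [22]), or with a stored past value of $F$ [20]. The order $1/N$ is optimal already for linear equations; see [14, 22].

These results leave two questions open. Can a better choice of parameters close the gap for (4)? Irregular stepsizes are known to improve other simple iterations [1, 18]. If it cannot, how many Ishikawa steps are needed for a given rate?

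For integers $N\ge3$ and $0\le M\le N$, put

$$\mathcal E_L(N,M):=\inf\ \sup_T\ \min_{0\le n\le N}\|x_n-Tx_n\|,\qquad \varphi(N,M):=\frac1{\sqrt{N(M+\log N)}}.$$

The infimum is over all parameters $\alpha_n,\beta_n,\theta_n\in[0,1]$ in (3) with at most $M$ Ishikawa steps. The supremum is over all $L$-Lipschitzian pseudocontractive self-mappings of real Hilbert spaces that have a fixed point of norm at most one. Our main result, proved as Theorems 3.4 and 3.6, is the following.

**Theorem 1.1.** *For each $L>1$ there are $c,c'>0$ such that, for all $N\ge 3$ and $0\le M\le N$,*

$$c\,\varphi(N,M)\le\mathcal E_L(N,M)\le c'\varphi(N,M)\log N.$$

Thus no choice of parameters in $[0,1]$ improves the exponent $1/2$ of the one-step iteration. With about $N^a$ Ishikawa steps, $0\le a\le1$, the optimal exponent is $(1+a)/2$. To our knowledge, no lower bound better than $1/N$ was known for arbitrary parameters, and the intermediate upper bounds are also new.

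Lower bounds for classes of iterations are commonly derived from linear test problems, as in [8]. That is impossible here. Theorem 3.7 shows that for affine $T$, iteration (4) attains the order $1/N$ with a constant stepsize $\alpha_n$ and regularization adapted to $N$. The unstable components then cancel at the final step, an effect reminiscent of Neishtadt's delayed loss of stability [13]. We rule out such cancellation for a nonlinear mapping by combining positivity with the two-constants theorem of complex analysis.

Finally, Theorem 3.8 shows that the order obtained in [4, 19] is optimal, with no logarithmic loss, when the parameters do not depend on $N$. That theorem allows arbitrarily large nonnegative stepsizes.

Section 2 collects the tools we need, and Section 3 contains the main results. Section 4 applies them to the SFFPP. Section 5 gives three examples, and Section 6 records what remains open.

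## 2. Preliminaries

Throughout, $H$ is a real Hilbert space. We identify $\mathbb C$ with $\mathbb R^2$ and write $s_+:=\max\{s,0\}$.

A mapping $F:H\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$. It is *$\mu$-strongly monotone* if $F-\mu I$ is monotone. A mapping $T$ is *pseudocontractive* if $F=I-T$ is monotone. If $T$ is $L$-Lipschitzian, then $F$ is $(L+1)$-Lipschitzian. If $F$ is monotone and $k$-Lipschitzian, then $T$ is $\sqrt{1+k^2}$-Lipschitzian.

The first lemma is standard.

**Lemma 2.1.** *Let $F$ be monotone and $K$-Lipschitzian, $K\ge1$, and let $Fx^*=0$. For $0<\tau\le1$, the mapping $F_\tau:=F+\tau I$ has a unique zero $x^\tau$, and $\|x^\tau\|\le\|x^*\|$. If $\gamma>0$ and $x^+=x-\gamma F_\tau x$, then*

$$\|x^+-x^\tau\|^2\le(1-2\gamma\tau)\|x-x^\tau\|^2+\gamma^2\|F_\tau x\|^2, \tag{5}$$

$$\|F_\tau x^+\|^2\le(1+4K^2\gamma^2)\|F_\tau x\|^2. \tag{6}$$

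**Proof.** The mapping $F_\tau$ is $\tau$-strongly monotone and $2K$-Lipschitzian. Hence $I-\gamma F_\tau$ is a strict contraction for small $\gamma$, which gives $x^\tau$. Monotonicity of $F$ yields $\langle x^\tau,x^\tau-x^*\rangle\le0$, and so the norm bound. Expanding the square gives (5). For (6), note that $d:=F_\tau x^+-F_\tau x$ satisfies $\langle d,F_\tau x\rangle\le0$ and $\|d\|\le2K\gamma\|F_\tau x\|$. □

**Lemma 2.2** (Two-constants theorem; see [15, Section 4.3]). *Let $\Omega\subset\mathbb C$ be an open half-disc, let $E\subset\partial\Omega$ be a nondegenerate segment, and let $h(z)\in(0,1)$ be the harmonic measure of $E$ at $z\in\Omega$. Suppose that $B,\delta>0$ and that a polynomial $f$ satisfies $|f|\le B$ on $\overline\Omega$ and $|f|\le B\delta$ on $E$. Then $|f(z)|\le B\delta^{h(z)}$ for all $z\in\Omega$.*

Harmonic measure is invariant under translations and dilations. If $\Omega$ is half of the unit disc and $E$ is its diameter, then

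$$h(z)\ge1-\tfrac4\pi\arctan|z|\ge1-2|z|. \tag{7}$$

We also use Hardy's inequality for nonnegative numbers $a_j$:

$$\sum_{m=1}^n\Big(\frac1m\sum_{j=0}^{m-1}a_j\Big)^2\le4\sum_{j=0}^{n-1}a_j^2. \tag{8}$$

## 3. Main results

We first rewrite (3) in terms of $F=I-T$.

**Algorithm 3.1.** *Given $\alpha_n,\beta_n,\theta_n\in[0,1]$ for $0\le n<N$, compute*

$$\begin{cases}x_0=0,\\ x_n'=x_n-\beta_nFx_n,\\ x_{n+1}=\theta_n(x_n-\alpha_n\beta_nFx_n-\alpha_nFx_n').\end{cases}$$

### 3.1. The lower bound

Fix $L>1$, $N\ge3$, $0\le M\le N$, and parameters satisfying

$$\sum_{n<N}\alpha_n\beta_n\le M. \tag{9}$$

This holds, in particular, if there are at most $M$ Ishikawa steps. Put

$$\rho:=\min\Big\{\frac15,\frac{\sqrt{L^2-1}}2\Big\},\qquad \mu:=c_0\,\varphi(N,M),\qquad\kappa:=\frac\mu{2N},$$

where $c_0\in(0,\rho/4]$ will be chosen in Lemma 3.3. Then $\mu\le\rho/4\le1/20$. Let

$$\Omega:=\{z\in\mathbb C:\operatorname{Re}z>\mu,\ |z-\mu|<\rho\}.$$

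Every $z\in\overline\Omega$ satisfies $\mu\le|z|\le5\rho/4\le1/4$. For $z\in\overline\Omega$ and $\ell\in[0,1/2]$, define a mapping of $\mathbb R\times\mathbb C\times\mathbb R$ by

$$F_{z,\ell}(p,w,r):=\big(\mu(p-1),\ zw-\kappa(\ell-p)_+,\ \mu r-\kappa|w|\big). \tag{10}$$

The coordinate $p$ measures progress. The coordinate $w$ is driven only while $p<\ell$, and $r$ records the size of $w$.

Apply Algorithm 3.1 to $F_{z,\ell}$, and write $x_n=(p_n,w_n,r_n)$ and $x_n'=(p_n',w_n',r_n')$. Set

$$q_n(z):=1-\alpha_n(1+\beta_n)z+\alpha_n\beta_nz^2,\qquad\sigma_n:=1-q_n(\mu)\in[0,2\mu\alpha_n].$$

Substitution gives $p_n'=p_n+\beta_n\mu(1-p_n)$ and

$$p_{n+1}=\theta_n\big[p_n+\sigma_n(1-p_n)\big], \tag{11}$$

$$w_{n+1}=\theta_n\big[q_n(z)w_n+\kappa\alpha_n\big(\beta_n(1-z)(\ell-p_n)_++(\ell-p_n')_+\big)\big], \tag{12}$$

$$r_{n+1}=\theta_n\big[q_n(\mu)r_n+\kappa\alpha_n\big(\beta_n(1-\mu)|w_n|+|w_n'|\big)\big]. \tag{13}$$

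Thus $p_n\in[0,1]$ is independent of $z$ and $\ell$, and $r_n\ge0$. For fixed $\ell$, the coordinate $w_n=w_n(z)$ is a polynomial in $z$.

**Lemma 3.2.** *Suppose that $J\le N$ and $p_J\ge3/4$. Then there are $\ell\in(1/4,1/2]$ and $1\le k<J$ such that*

$$p_{k-1}\le\ell-\frac1{8N},\qquad p_n\ge\ell\quad(k\le n\le J). \tag{14}$$

*Moreover,*

$$t:=\sum_{n=k}^{J-1}\alpha_n\ge\frac1{8\mu},\qquad\Theta:=\prod_{n=k}^{J-1}\theta_n\ge\frac34e^{-6\mu t}. \tag{15}$$

**Proof.** The numbers $m_n:=\min_{n\le i\le J}p_i$ are nondecreasing, with $m_0=0$ and $m_J\ge3/4$. If $m_n<m_{n+1}$, then $m_n=p_n$. Hence (11) gives, for all $n<J$,

$$m_{n+1}-m_n\le2\mu\alpha_n\le1/8. \tag{16}$$

Consequently, the increments $m_k-m_{k-1}$ with $m_k\in(1/4,1/2]$ add up to at least $1/8$. Choose such a $k$ with $m_k-m_{k-1}\ge1/(8N)$, and put $\ell:=m_k$. This proves (14).

Summing (16) gives $1/4\le m_J-m_k\le2\mu t$. For $k\le n<J$ we have $1-p_n\le3p_n$, so $p_{n+1}\le\theta_np_ne^{6\mu\alpha_n}$. Therefore $3/4\le p_J\le\Theta e^{6\mu t}$. □

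**Lemma 3.3.** *The constant $c_0$ can be chosen, depending only on $L$, so that the following holds. If $J\le N$ and $p_J\ge3/4$, then for some $z\in\overline\Omega$ and $\ell\in[0,1/2]$, the second or the third component of $F_{z,\ell}(x_J)$ has modulus greater than $1$.*

**Proof.** Take $\ell,k,t,\Theta$ from Lemma 3.2, and suppose that the conclusion fails for every $z\in\overline\Omega$. Since $p_J>\ell$, we obtain

$$|w_J|\le1/\mu,\qquad r_J\le2/\mu\qquad(z\in\overline\Omega). \tag{17}$$

For $k\le n<J$ we have $p_n'\ge p_n\ge\ell$, and therefore

$$w_n'=(1-\beta_nz)w_n,\qquad w_{n+1}=\theta_nq_n(z)w_n. \tag{18}$$

We derive three estimates for the polynomial $w_k$ and show that they are incompatible.

*Step 1: a lower bound at a real point.* Let $z_0:=\mu+\rho/2\in\Omega$. Since $q_n(z_0)\ge1/2$, all terms in (12) are nonnegative when $z=z_0$.

Put $j:=k-1$ and $d:=\ell-p_j\ge1/(8N)$. By (11), we have $\theta_j\ge p_k\ge1/4$ and $d\le p_k-p_j\le\alpha_j$. Considering the cases $\beta_j\le d$ and $\beta_j>d$ separately, we find that

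$$\tfrac34\beta_jd+(d-\beta_j\mu)_+\ge d^2/2.$$

Since $p_j'\le p_j+\beta_j\mu$, formula (12) yields

$$w_k(z_0)\ge\frac{\kappa d^3}8\ge\frac{\kappa}{2^{12}N^3}. \tag{19}$$

*Step 2: an upper bound on $\overline\Omega$.* Since $t>1$, there is a first index $i\in[k,J)$ with $\alpha_i\ge1/N$. On $\overline\Omega$ we have $|q_n(z)|\ge1-\frac9{16}\alpha_n\ge e^{-\alpha_n}$. As $\sum_{n=k}^{i-1}\alpha_n\le1$, it follows from (18) that

$$|w_i'|\ge\frac3{4e}\,|w_k|\prod_{n=k}^{i-1}\theta_n.$$

All terms in (13) are nonnegative, and $q_n(\mu)\ge e^{-3\mu\alpha_n}$. Keeping only the contribution of $|w_i'|$ and using (15), we get

$$r_J\ge\frac{3\kappa}{4eN}\,\Theta e^{-3\mu t}|w_k|\ge\frac\kappa{5N}e^{-9\mu t}|w_k|.$$

Hence (17) implies that

$$|w_k(z)|\le B:=\frac{10N}{\kappa\mu}e^{9\mu t}\qquad(z\in\overline\Omega). \tag{20}$$

*Step 3: a better bound on a segment.* Let $z\in E:=\{\mu+\mathrm i\omega:\rho/2\le\omega\le\rho\}$, and put $a:=\alpha_n(1+\beta_n)\in[\alpha_n,2\alpha_n]$. Since $|1-az|\ge1/2$ and $|z|^2\le1/16$,

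$$|q_n(z)|\ge|1-az|\,(1-\alpha_n\beta_n/8).$$

Also,

$$|1-az|^2=1-2a\mu+a^2|z|^2\ge(1-4\mu\alpha_n)(1+\rho^2\alpha_n^2/4).$$

Taking logarithms, we obtain

$$\log|q_n(z)|\ge\frac{\rho^2\alpha_n^2}{10}-3\mu\alpha_n-\alpha_n\beta_n.$$

By the Cauchy–Schwarz inequality, $\sum_{n=k}^{J-1}\alpha_n^2\ge t^2/N$. Since $w_J=\Theta\,w_k\prod_{n=k}^{J-1}q_n(z)$, relations (9), (15) and (17) give

$$|w_k(z)|\le B\exp\Big(M-\frac{\rho^2t^2}{10N}\Big)\qquad(z\in E). \tag{21}$$

*Step 4: the contradiction.* The harmonic measure $h_0\in(0,1)$ of $E$ at $z_0$ is an absolute constant. Lemma 2.2 and (19)–(21) yield

$$h_0\Big(\frac{\rho^2t^2}{10N}-M\Big)\le9\mu t+\log\frac{2^{18}N^6}{\mu^3}.$$

Multiplying by $N/t^2$ and using $1/t\le8\mu$, we arrive at

$$\frac{h_0\rho^2}{10}\le N\mu^2\Big(64M+72+64\log\frac{2^{18}N^6}{\mu^3}\Big).$$

Now $N\mu^2=c_0^2/(M+\log N)$ and $1/\mu\le2N/c_0$. So the right-hand side is at most an absolute constant times $c_0^2(1+\log(1/c_0))$. This is impossible when $c_0$ is small enough in terms of $\rho$. □

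**Theorem 3.4.** *Let $L>1$, $N\ge3$ and $0\le M\le N$, and let the parameters of Algorithm* 3.1 *satisfy* (9). *Then there is an $L$-Lipschitzian pseudocontractive self-mapping $T$ of a Euclidean space of dimension at most $3N+1$, with a unique fixed point, of norm one, such that*

$$\min_{0\le n\le N}\|x_n-Tx_n\|\ge\frac{c_0}4\,\varphi(N,M).$$

*Here $c_0>0$ depends only on $L$. If the bound is required only for $n=N$, then dimension four suffices.*

**Proof.** For each $J\le N$ with $p_J\ge3/4$, choose $z_J$ and $\ell_J$ by Lemma 3.3 and introduce coordinates $(w^J,r^J)\in\mathbb C\times\mathbb R$. Let $F$ have the first component $\mu(p-1)$ and, for each such $J$, the components

$$z_Jw^J-\kappa(\ell_J-p)_+,\qquad\mu r^J-\kappa|w^J|.$$

The terms not involving $\kappa$ form an affine mapping that is $\mu$-strongly monotone and $(5\rho/4)$-Lipschitzian. The remaining terms form a mapping with Lipschitz constant at most $\kappa\sqrt N\le\mu/2$. Thus $F$ is $(\mu/2)$-strongly monotone and $2\rho$-Lipschitzian, and its only zero is $(1,0,\dots,0)$. Since $1+4\rho^2\le L^2$, the mapping $T:=I-F$ is $L$-Lipschitzian.

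Each triple $(p,w^J,r^J)$ evolves according to (11)–(13). If $p_J<3/4$, then $\|Fx_J\|>\mu/4$. Otherwise $\|Fx_J\|>1$ by Lemma 3.3. For the last assertion, keep at most the block $J=N$. □

### 3.2. The upper bound

We now show that one Ishikawa step compensates for $m$ steps of (4) with stepsize of order $m^{-1/2}$. Let $T$ be $L$-Lipschitzian and pseudocontractive, $L\ge1$, with a fixed point of norm at most $R$, where $R>0$. Put

$$K:=L+1,\qquad\eta:=\frac1{8K}\le\frac1{16}.$$

Given $\tau\in(0,1]$ and an integer $m\ge1$, a *cycle* consists of:

(i) one step of Algorithm 3.1 with $\alpha=\beta=\eta$ and $\theta=(1+(\eta+\eta^2)\tau)^{-1}$;

(ii) $m$ steps $x\mapsto x-\gamma F_\tau x$ with $\gamma:=\eta/(4\sqrt m)$.

The steps in (ii) are steps of Algorithm 3.1 with $\beta=0$, $\theta=1-\gamma\tau$ and $\alpha=\gamma/\theta$.

**Lemma 3.5.** *Suppose that $\gamma\tau m\le1/4$, $\|x-x^\tau\|\le R$ and $\|Fx\|\ge8\tau R$. If a cycle takes $x$ to $\bar x$, then*

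$$\|\bar x-x^\tau\|^2\le e^{-2\gamma\tau m}\|x-x^\tau\|^2-\frac{\eta^2}5\|Fx\|^2.$$

**Proof.** Write $v:=Fx$, $x':=x-\eta v$, $g:=v-Fx^\tau$ and $g':=Fx'-Fx^\tau$. Since $\|Fx^\tau\|\le\tau R\le\|v\|/8$, we have $\|g\|\le\frac98\|v\|$ and $\|g'-v\|\le\frac14\|v\|$.

Let $x^+$ be the result of step (i). The choice of $\theta$ gives $x^\tau=\theta(x^\tau-(\eta+\eta^2)Fx^\tau)$, so

$$x^+-x^\tau=\theta\,(x-x^\tau-\eta^2g-\eta g').$$

By monotonicity, $\langle g,x-x^\tau\rangle\ge0$ and $\langle g',x-x^\tau\rangle\ge\eta\langle g',v\rangle$. Therefore

$$\begin{aligned}\|x^+-x^\tau\|^2-\|x-x^\tau\|^2&\le\eta^2\big(\|g'+\eta g\|^2-2\langle g',v\rangle\big)\\&=\eta^2\big(\|g'+\eta g-v\|^2-\|v\|^2+2\eta\langle g,v\rangle\big)\\&\le\eta^2\Big(\big(\tfrac14+\tfrac9{128}\big)^2-1+\tfrac9{64}\Big)\|v\|^2\le-\tfrac34\eta^2\|v\|^2.\end{aligned} \tag{22}$$

In particular, $x$ and $x^+$ have norm at most $2R$. Hence

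$$\|x^+-x\|\le2(\eta+\eta^2)\tau R+\eta^2\|v\|+\tfrac98\eta\|v\|\le2\eta\|v\|,$$

and $\|F_\tau x^+\|\le\|v\|+2K\eta\|v\|+2\tau R\le\frac32\|v\|$. By (6), we have $\|F_\tau\cdot\|^2\le\frac94e^{1/256}\|v\|^2$ throughout part (ii).

Put $b:=(1-2\gamma\tau)^m$, so that $1/2\le b\le e^{-2\gamma\tau m}$. Since $m\gamma^2=\eta^2/16$, inequalities (5) and (22) give

$$\|\bar x-x^\tau\|^2\le b\big(\|x-x^\tau\|^2-\tfrac34\eta^2\|v\|^2\big)+\tfrac16\eta^2\|v\|^2.$$

The assertion follows because $\frac38-\frac16>\frac15$. □

**Theorem 3.6.** *Let $L\ge1$, and let $N\ge3$ and $0\le M\le N$ be integers. There are parameters for Algorithm* 3.1*, depending only on $L,N,M$ and with at most $M$ Ishikawa steps, that have the following property. If $T:H\to H$ is $L$-Lipschitzian and pseudocontractive and has a fixed point of norm at most $R$, then some $n\le N$ satisfies $\|x_n\|\le2R$ and*

$$\|x_n-Tx_n\|\le c'R\,\varphi(N,M)\log N.$$

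*Here $c'$ depends only on $L$.*

**Proof.** We may assume that $R>0$. Let $M':=\min\{M,\lfloor N/2\rfloor\}\ge M/3$. In both cases below, $\tau$ is at most a constant, depending on $L$, times $\varphi(N,M)\log N$. If $\tau>1$, then $n=0$ works because $\|Fx_0\|\le KR$. So assume that $\tau\le1$.

*Case 1: $M'<8\log N$.* Take $N$ steps of (4) with $\tau:=2K\sqrt{(\log N)/N}$ and $\gamma:=\tau/(4K^2)$. By (5), each step multiplies $\|x_n-x^\tau\|^2$ by at most

$$1-2\gamma\tau+4K^2\gamma^2=1-\frac{\log N}N.$$

Thus $\|x_N-x^\tau\|\le R/\sqrt N$. Hence $\|x_N\|\le 2R$ and $\|Fx_N\|\le\tau R+KR/\sqrt N\le2\tau R$.

*Case 2: $M'\ge8\log N$.* Run $M'$ cycles with

$$m:=\lfloor N/M'\rfloor-1,\qquad\tau:=\frac{8\log N}{\eta\sqrt{NM'}},$$

and let any remaining steps leave the iterate unchanged. Since $N/(3M')\le m\le N/M'$,

$$\frac{\log N}{M'}\le\gamma\tau m\le\frac{2\log N}{M'}\le\frac14.$$

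Suppose that $\|Fx\|\ge8\tau R$ at the start of every cycle. As $\|x_0-x^\tau\|\le R$, Lemma 3.5 applies to each cycle in turn. For the last one it gives

$$0\le e^{-2\gamma\tau mM'}R^2-\tfrac{64}5\eta^2\tau^2R^2\le\big(N^{-2}-\tfrac{64}5\eta^2\tau^2\big)R^2.$$

This contradicts $\eta\tau\ge8/N$. Hence some cycle starts at a point $x_n$ with $\|Fx_n\|<8\tau R$. The first such point satisfies $\|x_n-x^\tau\|\le R$, so $\|x_n\|\le2R$. □

### 3.3. Affine mappings

For affine mappings the Ishikawa steps can be omitted altogether. We choose the regularization by means of Poisson weights, as in the uniformization of Markov chains [10].

**Theorem 3.7.** *Let $T:H\to H$ be affine, $L$-Lipschitzian and pseudocontractive, with a fixed point $x^*$. For $N\ge1$, put $\lambda:=N/3$ and*

$$\pi_k:=\frac1\lambda\int_0^\lambda e^{-s}\frac{s^k}{k!}\,ds,\qquad\Pi_k:=\sum_{j\ge k}\pi_j.$$

*Run Algorithm* 3.1 *with $\alpha_n=1/(L+1)$, $\beta_n=0$ and $\theta_n=\Pi_{N-n}/\Pi_{N-n-1}$. Then $\|x_N-x^*\|\le3\|x^*\|$ and*

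$$\|x_N-Tx_N\|\le\frac{8(L+1)\|x^*\|}N.$$

**Proof.** Write $Fx=(L+1)D(x-x^*)$, where $D$ is linear and monotone with $\|D\|\le1$. Then $W:=I-D$ satisfies $\|W\|\le\sqrt2$, and $\|e^{-sD}\|\le1$ for $s\ge0$.

The errors $e_n:=x^*-x_n$ obey $e_{n+1}=\theta_nWe_n+(1-\theta_n)x^*$. Since $\Pi_0=1$ and $\theta_{N-1}\cdots\theta_{N-k}=\Pi_k$, we obtain

$$e_N=\Big(\sum_{k<N}\pi_kW^k+\Pi_NW^N\Big)x^*=(U+V)x^*,$$

where

$$U:=\sum_{k\ge0}\pi_kW^k=\frac1\lambda\int_0^\lambda e^{-sD}ds,\qquad V:=\sum_{k>N}\pi_k(W^N-W^k).$$

We have $\|U\|\le1$ and $\|DU\|=\lambda^{-1}\|I-e^{-\lambda D}\|\le2/\lambda$. Using $2\sqrt2<3$ and $e^{2/3}<2$, we also have

$$\|V\|\le2\sum_{k>N}\pi_k2^{k/2}\le2^{-N}\sum_{k\ge0}\pi_k3^k\le\frac{2^{-N}e^{2\lambda}}{2\lambda}\le\frac1{2\lambda}.$$

Hence $\|e_N\|\le3\|x^*\|$ and $\|De_N\|\le\frac5{2\lambda}\|x^*\|\le\frac8N\|x^*\|$. □

The dependence of these parameters on $N$ is essential, even if long steps are allowed.

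**Theorem 3.8.** *There is an absolute constant $c>0$ with the following property. Let $\gamma_n\ge0$ and $\theta_n\in[0,1]$, $n\ge0$, be arbitrary infinite sequences. For $z\in\mathbb C$ with $\operatorname{Re}z\ge0$ and $|z|\le1$, consider the monotone affine mapping $F_zx:=z(x-1)$ of $\mathbb C$ and the iteration*

$$x_0=0,\qquad x_{n+1}=\theta_nx_n-\gamma_nF_zx_n.$$

*Then $\limsup_{n\to\infty}\sqrt n\,\max_z|F_zx_n|\ge c$.*

**Proof.** The polynomials $e_n(z):=1-x_n$ satisfy $e_n(0)=1$ and

$$e_{n+1}(z)=(\theta_n-\gamma_nz)e_n(z)+1-\theta_n. \tag{23}$$

Suppose that $|ze_n(z)|\le\delta/\sqrt n$ for all admissible $z$ and all $n\ge n_0\ge4$, where $0<\delta\le1$. We derive a contradiction when $\delta$ is a small absolute constant.

*Step 1: the stepsizes cannot be too small.* Put $l_j:=\log(1+\gamma_j)$ and $\Lambda_n:=\sum_{j<n}l_j$. By (23), we have $|e_n|\le e^{\Lambda_n}$ on the unit disc. Let $n$ be large and $\varepsilon:=\delta/\sqrt n$. Applying Lemma 2.2 and (7) on both sides of the imaginary axis, we get

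$$|ze_n(z)|\le\varepsilon\,(e^{\Lambda_n}/\varepsilon)^{2|z|}\qquad(|z|<1).$$

The derivative of $ze_n(z)$ at $0$ equals $1$. Cauchy's estimate on the circle $|z|=e\varepsilon$ therefore gives $\Lambda_n+\log(1/\varepsilon)\ge1/(2e\varepsilon)$. Thus $\Lambda_n\ge\sqrt n/(6\delta)$ for large $n$.

Let $\Psi_n:=\sum_{j<n}\min\{l_j,l_j^2\}$. We claim that, for large $n$,

$$\Psi_n\ge\frac{\log n}{2000\,\delta^2}. \tag{24}$$

This is clear if $\Psi_n\ge n^{1/4}/(12\delta)$. Otherwise, for $\sqrt n\le m\le n$,

$$\sum_{j<m}\min\{l_j,1\}\ge\Lambda_m-\Psi_n\ge\frac{\sqrt m}{12\delta}.$$

Then (8) gives $4\Psi_n\ge\sum_{\sqrt n\le m\le n}(144\,\delta^2m)^{-1}$, which implies (24).

*Step 2: rotations are amplified.* Put $b_j:=(\theta_j^2+\gamma_j^2/4)^{1/2}$. Fix $n\ge n_0$, and let $s:=2/\sqrt n$ and $p_j:=1-e_j(s)$. For $j\ge n$ we have $p_j\in[1/2,3/2]$ and

$$p_{j+1}=\theta_jp_j+\gamma_js(1-p_j)\le(\theta_j+s\gamma_j)p_j.$$

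Since $(\theta_j+s\gamma_j)^2\le(\theta_j^2+\gamma_j^2/8)(1+8s^2)$ and $p_{j+1}/p_j\le3$, it follows that

$$b_j^2\ge\frac{(p_{j+1}/p_j)^2}{1+8s^2}+\frac{\gamma_j^2}8\ge\frac{(p_{j+1}/p_j)^2}{1+8s^2}\Big(1+\frac{\gamma_j^2}{72}\Big).$$

There is an absolute constant $c_1>0$ with $\frac12\log(1+\gamma_j^2/72)\ge c_1\min\{l_j,l_j^2\}$. Hence, for $n\le n'\le2n$,

$$\sum_{j=n}^{n'-1}\log b_j\ge c_1(\Psi_{n'}-\Psi_n)-\log3-16.$$

Sum this over dyadic intervals and use (24). If $\delta$ is small enough, we obtain

$$\prod_{j=n_0}^{n-1}b_j\ge n^2\quad\text{for all large }n. \tag{25}$$

*Step 3: the contradiction.* Let $k\le n_0$ be the least index such that $b_j>0$ for all $j\ge k$. Either $k=0$ or $\theta_{k-1}=\gamma_{k-1}=0$, so $e_k\equiv1$. Put $G_n(z):=\prod_{j=k}^{n-1}(\theta_j-\gamma_jz)$.

On the half-annulus $Z:=\{\operatorname{Re}z\le0,\ 1/2\le|z|\le1\}$ we have $|\theta_j-\gamma_jz|\ge b_j$, and (23) gives

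$$\frac{e_n(z)}{G_n(z)}=1+\sum_{j=k}^{n-1}\frac{1-\theta_j}{G_{j+1}(z)}.$$

By (25), the right-hand side converges uniformly on $Z$ to a continuous function $f$ that is holomorphic in the interior. On the segment $[\mathrm i/2,\mathrm i]$ the left-hand side tends to zero. The reflection principle and the identity theorem therefore give $f\equiv0$. But all terms of the series are nonnegative at $z=-1$, so $f(-1)\ge1$. □

## 4. An application

We return to problem (1), with $T$ an $L$-Lipschitzian pseudocontractive mapping, $S$ nonexpansive and $\|A\|\le1$. We measure the violation of its four constraints by

$$\mathcal R(x):=\max\{\|x-P_Cx\|,\ \|x-Tx\|,\ \|Ax-P_QAx\|,\ \|Ax-SAx\|\}.$$

We apply Algorithm 3.1 to the monotone mapping

$$\widehat F:=(I-T)+(I-P_C)+A^*(I-SP_Q)A. \tag{26}$$

It vanishes on $\Gamma$, and $I-\widehat F$ is $(L+3)$-Lipschitzian. A step with $\beta_n=0$ uses each of $P_C,P_Q,S,T,A,A^*$ once.

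**Theorem 4.1.** *Let $L>1$, and let $N\ge3$ and $0\le M\le N$ be integers. Consider the problems just described for which $\Gamma$ contains a point $x^*$ with $\|x^*\|\le1$, and apply Algorithm* 3.1 *to $\widehat F$. There are $c_2,c_3>0$, depending only on $L$, such that the following hold.*

(i) *Some choice of parameters with at most $M$ Ishikawa steps gives $\min_{n\le N}\mathcal R(x_n)\le c_2\sqrt{\varphi(N,M)\log N}$ for all these problems.*

(ii) *For every choice of parameters with at most $M$ Ishikawa steps, one of these problems has $\min_{n\le N}\mathcal R(x_n)\ge c_3\sqrt{\varphi(N,M)}$.*

(iii) *Some choice of parameters without Ishikawa steps gives $\mathcal R(x_N)\le c_2/\sqrt N$ whenever $C,Q,S$ and $T$ are affine.*

**Proof.** Put $y:=Ax$ and $y^*:=Ax^*$. As in the proof of [16, Theorem 3.4],

$$\begin{aligned}2\langle y-SP_Qy,y-y^*\rangle&=\|y-SP_Qy\|^2+\|y-y^*\|^2-\|SP_Qy-y^*\|^2\\&\ge\|y-SP_Qy\|^2+\|y-P_Qy\|^2.\end{aligned}$$

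Also $\langle x-P_Cx,x-x^*\rangle\ge\|x-P_Cx\|^2$ and $\langle x-Tx,x-x^*\rangle\ge0$. With $\Delta:=(\|\widehat Fx\|\,\|x-x^*\|)^{1/2}$, we deduce that

$$\|x-P_Cx\|\le\Delta,\qquad\|y-Sy\|\le\|y-SP_Qy\|+\|y-P_Qy\|\le2\Delta.$$

Moreover, $\|\widehat Fx\|\le\sqrt{L+4}\,\Delta$. Solving (26) for $I-T$, we conclude that $\mathcal R(x)\le(3+\sqrt{L+4})\Delta$. Assertions (i) and (iii) now follow from Theorems 3.6 and 3.7, applied to $I-\widehat F$.

For (ii), let $F$ be the mapping from the proof of Theorem 3.4, and let $H_1$ be its domain. Take $C=H_1$, $H_2=\mathbb R$, $S=I$, $Ax=\sqrt{\mu/2}\,p$ and $Q=\{\sqrt{\mu/2}\}$. Let $I-T$ be obtained from $F$ by halving its first component. The estimates in that proof show that $I-T$ is monotone and $T$ is $L$-Lipschitzian. Furthermore, $(1,0,\dots,0)\in\Gamma$ and $\widehat F=F$.

If $p_n<3/4$, then $\|Ax_n-P_QAx_n\|>\frac14\sqrt{\mu/2}$. Otherwise $\|x_n-Tx_n\|>1$ by Lemma 3.3. □

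## 5. Examples

**Example 5.1.** The order in Theorem 3.7 is optimal for Algorithm 3.1. Let $H=\mathbb R$ and $Fx=(x-1)/(4N)$. The recursion (11), with $1/(4N)$ in place of $\mu$, gives $x_n\le1/2$ for all $n\le N$. Thus $|Fx_n|\ge1/(8N)$ for every choice of parameters.

**Example 5.2.** Ishikawa steps without regularization do not give the rate of Theorem 3.6. Let $\theta_n=1$, assume (9), and take $Fx=\mathrm i\omega(x-1)$ on $\mathbb C$ with $\omega=1/(2\sqrt{M+1})$. Since $|q_j(\mathrm i\omega)|\ge1-\alpha_j\beta_j\omega^2$,

$$|Fx_n|=\omega\prod_{j<n}|q_j(\mathrm i\omega)|\ge\omega(1-M\omega^2)\ge\frac3{8\sqrt{M+1}}.$$

Up to logarithms, regularization alone is thus limited to $N^{-1/2}$ and Ishikawa steps alone to $(M+1)^{-1/2}$. Together they attain the product of these two rates.

**Example 5.3.** One cannot simply put $\beta_n=0$ in (2), which is why $P_C$ is placed inside the mapping (26). Let $H_1=\mathbb C$, $C=\mathbb R$, $Q=H_2$, $S=I$ and $Tx=x-\mathrm i(x-1)$. Then $\Gamma=\{1\}$. If (2) starts at the origin with $\beta_n=0$, then $u_n=0$ and $x_{n+1}=\mathrm i\alpha_n$ for all $n$, whatever the other parameters are.

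## 6. Conclusions

For Lipschitz constants $L>1$ and parameters prescribed in $[0,1]$, we have found the optimal rate of iteration (3) as a function of the number of Ishikawa steps, up to a factor $\log N$. Regularization adapted to the number of iterations can replace the Ishikawa step for affine mappings, but not for general ones. The affine scheme relies on exact cancellation, and we make no claim about its stability under rounding.

Three questions remain open. The first is the logarithmic gap in Theorem 1.1. The second is whether Theorem 3.4 extends to negative parameters, or to unbounded stepsizes that depend on $N$. The third is whether it extends to parameters chosen adaptively from the computed iterates.
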